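# Least Squares Sylvester Equations: a Nearly Tight Bound on the Exponential Rate of Matrix Flows and Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how fast a least squares solution of $AX+XB=C$ can be reached. Let $A$ and $B$ be contractions, and let the nonzero singular values of the Sylvester operator be at least $1/\kappa$. We consider iterations and unit-gain flows, distributed or not, whose updates are sums of two-sided matrix products. For every $\gamma\in(0,1)$, large $\kappa$ and accuracy $\varepsilon\le\kappa^{-4}$, we prove that they need time $\kappa^{1-\gamma}\ln(1/\varepsilon)$ in the worst case. Their optimal exponential rate is therefore $\kappa^{-1+o(1)}$. Matrices of order $\kappa\ln(1/\varepsilon)$ suffice when the left multipliers do not depend on $B$ and the right multipliers do not depend on $A$. For arbitrary multipliers we use order at most $\varepsilon^{-\kappa}$. The proof embeds any fixed number of coupled Sylvester equations into one least squares problem, with almost no loss in conditioning.

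**Keywords:** Sylvester equations, Least squares solution, Exponential convergence, Lower bounds, Distributed algorithms.

## 1. INTRODUCTION

Nonsingular Sylvester equations are much easier than general linear systems with the same number of unknowns. They have a direct solver (Bartels and Stewart, 1972). Under stability assumptions, the doubling method of Smith (1968) and the sign iteration of Roberts (1980) converge quadratically. Under spectral separation assumptions, a low-rank right-hand side gives a numerically low-rank solution (Grasedyck, 2004; Beckermann and Townsend, 2017). Singular equations, which generally have only least squares solutions, are less well understood; see the survey of Simoncini (2026).

Least squares solutions are a standard goal in distributed computation, because no agent can tell from its own data whether the equation is solvable. Zeng et al. (2019) treated $AXB=C$, and Deng et al. (2019) treated the Sylvester equation. Cheng et al. (2020) gave one primal-dual flow for all row and column partitions and studied its exponential rate explicitly. This raises the question of the best rate that any such design can have.

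Classical acceleration gives a rate of order $1/\kappa$, where $\kappa$ is the effective condition number. Matching lower bounds are known for methods restricted to matrix-vector products (Nemirovsky, 1992; Dereziński et al., 2026), and there are analogues for gradient methods over networks (Scaman et al., 2017). These bounds do not answer the question. A Sylvester solver may invert, square or factor $A$ and $B$, and this is how the nonsingular solvers escape them.

We show that such operations give almost no worst-case improvement for least squares. There are three contributions.

1) Any fixed number of coupled Sylvester equations, regularized at level $1/\nu$, is embedded into one least squares Sylvester problem with $\kappa=\nu$. For any fixed $\beta>0$ and large $\nu$, norms are distorted by at most $\nu^{\beta}$ and the order grows by a factor $O(\ln^2\nu)$ (Theorem 1). This result does not depend on a model of computation.

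2) Whereas Cheng et al. (2020) analyze one flow, we determine the optimal worst-case rate, up to a factor $\kappa^{o(1)}$, over all iterations and unit-gain flows built from two-sided products (Theorem 2 and Corollary 1). The hard instances have polynomial order for separable algorithms, defined in Section 3, and exponential order for arbitrary multipliers.

3) In contrast with the low-rank theory, a rank-one right-hand side can force every $\varepsilon$-accurate least squares solution to have rank above $\varepsilon^{-\kappa^{1-\gamma}}$. This holds for large $\kappa$, $\varepsilon\le\kappa^{-4}$ and sufficiently large order.

Several ideas come from elsewhere. Reductions between classes of linear systems, with polynomial loss in conditioning, were developed by Kyng and Zhang (2017). The algebraic universality of problems with three or more coupled matrices is classical (Belitskii and Sergeichuk, 2003). Our last step is the Hadamard matrix argument of communication complexity (Chor and Goldreich, 1988). The main new ingredient is Lemma 3, which makes the embedding nearly lossless.

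Section 2 prepares the tools, and Section 3 formulates the problem and constructs the embedding. Section 4 proves the convergence bounds. Section 5 gives two examples and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Matrices

Matrices are real unless stated otherwise. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The Frobenius norm, its inner product $\langle\cdot,\cdot\rangle$ and its distance $d$ are also used for tuples of matrices. A contraction has spectral norm at most one. We use
$$|\langle X,Y\rangle|\le\|X\|_2\|Y\|_*,\qquad \|Y\|_*\le\sqrt{\operatorname{rank}Y}\,\|Y\|.$$

For a linear operator $\mathcal L$, let $\sigma(\mathcal L)=\sigma(\mathcal L^*)$ be its smallest nonzero singular value. The bound $\sigma(\mathcal L)\ge1/\kappa$ is equivalent to the metric subregularity estimate
$$d(W,\ker\mathcal L)\le\kappa\|\mathcal L(W)\|\quad\text{for all }W.\tag{1}$$

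### 2.2 Power series

**Lemma 1.** If $g(x)=\sum_{j\ge0}g_jx^j$ and $|g_j|\le9^{-j}$, then $\max_{[-1,1]}|g|\ge g_l^2/4$ for every $l$.

**Proof.** By Bernstein's lemma (Ransford, 1995), a polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^D\le3^D$ on the unit circle. Hence its coefficients are at most $3^D$ in modulus.

Suppose $b=|g_l|>0$, and let $D\ge0$ be the least integer with $3^{-D}\le b$. Then $D\ge l$ and $3^D\le3/b$. Truncating $g$ at degree $D$ gives
$$b\le3^D\big(\max|g|+9^{-D}/8\big)\le(3/b)\max|g|+b/8.\qquad\square$$

### 2.3 Matrix pencils

Fix integers $K\ge2$ and $k\ge1$. A *pencil* is a square matrix $Y(\xi)$ that depends linearly on a vector $\xi$ in the hyperplane
$$\xi_1+\cdots+\xi_K=0.$$
Its norm is $\max_{\|\xi\|=1}\|Y(\xi)\|$. Below, $h\ge2$ is a parameter and implied constants do not depend on it.

Write $Y\sim Y'$ if, for every $h$, one can pass from $Y$ to $Y'$ through pencils of norm $O(h)$ by $O(1)$ moves of two kinds:

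- adding a pencil of norm $O(h^{-k})$;
- applying a similarity that is independent of $\xi$ and has condition number $h^{O(1)}$.

This is an equivalence relation, and it respects direct sums and scalar multiples.

**Lemma 2.** Let $P,Q\in\mathbb R^{d\times d}$ satisfy $\operatorname{tr}P^j=\operatorname{tr}Q^j$ for $1\le j\le k$. Then $\ell P+\ell'I\sim\ell Q+\ell'I$ for all linear forms $\ell(\xi)$ and $\ell'(\xi)$.

**Proof.** Similarities fix $\ell'I$, so it suffices to move $P$ to $Q$. Put $P$ in upper Hessenberg form, and replace each zero subdiagonal entry by $h^{-k}$. Call the result $P_h$, and write its characteristic polynomial as $y^d-\sum_jc_jy^{d-j}$.

The matrix $[e_1,P_he_1,\dots,P_h^{d-1}e_1]$ is triangular, has bounded entries, and has determinant at least $h^{-O(1)}$ in modulus. Thus its condition number is $h^{O(1)}$. It takes $P_h$ to companion form. A further similarity by $\operatorname{diag}(h,\dots,h^d)$ makes the subdiagonal entries equal to $h$, and the entries of the last column equal to $c_jh^{1-j}$.

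Treat $Q$ in the same way. For $j\le k$, Newton's identities show that the two values of $c_j$ differ by $O(h^{-k})$. For $j>k$, both entries $c_jh^{1-j}$ are $O(h^{-k})$. The two resulting matrices therefore differ by one move. □

**Lemma 3.** There is a square matrix $\Gamma$, depending only on $K$ and $k$, with $\operatorname{tr}\Gamma=1$ and the following property. For every $h\ge2$ there are $L=O(\ln h)$, pencils
$$Y_0=\operatorname{diag}(\xi)\otimes\Gamma,\quad Y_1,\ \dots,\quad Y_L=0$$
of norm $O(h)$, and matrices $S_1,\dots,S_L$ such that
$$\|S_s\|_2\le1,\qquad\|S_s^{-1}\|_2\le2,\qquad\|S_sY_{s-1}S_s^{-1}-Y_s\|=O(h^{-k}).\tag{2}$$

**Proof.** Identify two pencils if they are related by $\sim$ after zero blocks are appended to each. The classes form a commutative monoid under direct sum. Let $\Omega$ be the companion matrix of $1+y+\cdots+y^k$, so that $\operatorname{tr}\Omega^j=-1$ for $1\le j\le k$. Lemma 2 gives $\ell\oplus\ell\Omega\sim0$. Hence every $1\times1$ pencil $\ell$ is invertible in the monoid, with inverse $\ell\Omega$.

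Let $\Lambda$ be the additive group of linear forms generated by $\xi_1,\dots,\xi_K$. Its group ring $\mathbb Z[\Lambda]$ has basis elements $[\ell]$, with $[\ell][\ell']=[\ell+\ell']$. Put $z_a=[\xi_a]$, so that $z_1\cdots z_K=1$. Sending $[\ell]$ to the class of $\ell$ defines an additive homomorphism $\psi$ from $\mathbb Z[\Lambda]$ to the group of invertible classes.

Let $\mathfrak a$ be the ideal generated by the elements $(1-z_a)^{k+1}$. We claim that $\psi$ vanishes on $\mathfrak a$. Indeed,
$$[\ell](1-z_a)^{k+1}=\sum_i(-1)^i\binom{k+1}{i}[\ell+i\xi_a],$$
and $\sum_i(-1)^i\binom{k+1}{i}i^j=0$ for $0\le j\le k$. By Lemma 2, the diagonal pencils formed from the even terms and from the odd terms are equivalent.

Put $\lambda(z)=-\sum_{j=1}^k(1-z)^j/j$. In the commutative algebra $\mathbb Q[\Lambda]/\mathbb Q\mathfrak a$, each $1-z_a$ is nilpotent and $\lambda(z_a)=\log z_a$. In that algebra,
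$$\sum_a\lambda(z_a)=\log(z_1\cdots z_K)=0.$$
Clearing denominators gives an integer $J>0$ with $J\lambda\in\mathbb Z[z]$ and $\sum_aJ\lambda(z_a)\in\mathfrak a$.

Write $J\lambda(z)=\sum_{i\in I^+}z^i-\sum_{i\in I^-}z^i$ with multisets $I^\pm$, and set
$$\Gamma_0=\operatorname{diag}(I^+)\oplus\big(\operatorname{diag}(I^-)\otimes\Omega\big).$$
Then $\operatorname{tr}\Gamma_0=J\lambda'(1)=J$, and $\psi(J\lambda(z_a))$ is the class of $\xi_a\Gamma_0$. Thus $\bigoplus_a\xi_a\Gamma_0$ has the zero class. Appending enough zeros to $\Gamma_0/J$ gives $\Gamma$ with $\operatorname{diag}(\xi)\otimes\Gamma\sim0$.

It remains to subdivide the moves. For a perturbation take $S_s=I$. After scaling, write a similarity as $OP$, with $O$ orthogonal, $P$ positive definite and $\|P\|_2=1$. In an eigenbasis of $P$, the function $\theta\mapsto\|P^\theta Y(\xi)P^{-\theta}\|^2$ is a nonnegative combination of exponentials. It is convex, so all these pencils have norm $O(h)$ for $0\le\theta\le1$. Split $P$ into $O(\ln h)$ equal powers of condition number at most two, and apply $O$ last. □

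## 3. PROBLEM FORMULATION AND EMBEDDING

### 3.1 Problem formulation

Let $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{r\times r}$ and $\mathcal S(X)=AX+XB$. Consider
$$\min_X\|\mathcal S(X)-C\|^2.\tag{3}$$
Denote its solution set by $\mathcal X^*$, and call $d(X,\mathcal X^*)$ the *error* of $X$. The optimal residual $R^*=C-\mathcal S(X^*)$ is the orthogonal projection of $C$ onto $\ker\mathcal S^*$.

**Definition 1.** The class $\mathcal C_\kappa$ consists of the triples $(A,B,C)$, of any order, in which $A$ and $B$ are contractions, $\|C\|\le1$ and $\sigma(\mathcal S)\ge1/\kappa$.

**Definition 2.** A *matrix algorithm* starts from $Z_0=C$ and has one of two forms. An *iteration* computes
$$Z_t=F_tZ_{i(t)}G_t+F_t'Z_{j(t)}G_t',\qquad i(t),j(t)<t,\tag{4}$$
with arbitrary multipliers of compatible sizes. Its output at time $t$ is $Z_t$. A *flow* has finitely many further states, initially zero, with
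$$\dot Z_i=\sum_lw_{il}F_{il}(t)Z_{j(i,l)}G_{il}(t),\qquad w_{il}\ge0,\quad\sum_lw_{il}\le1.\tag{5}$$
Its multipliers are contractions, measurable in $t$, and its output is $Z_1(t)$.

An algorithm is *separable* if its indices, sizes and weights do not depend on the entries of $A$ and $B$, its left multipliers do not depend on $B$, and its right multipliers do not depend on $A$.

**Remark 1.** In general the multipliers may depend on all the data and on the states, so nonlinear dynamics are included. The states may belong to different agents. Form (4) covers gradient and Krylov methods, Kronecker product preconditioners, alternating direction methods, doubling and the sign iteration. An entrywise operation on a whole matrix is not a single step. The unit-gain condition in (5) fixes the time scale, without which a continuous-time rate has no meaning.

Induction for (4), and Grönwall's inequality for (5), give
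$$\operatorname{rank}Z_t\le2^t\operatorname{rank}C,\qquad\|Z_1(t)\|_*\le e^t\|C\|_*.\tag{6}$$

### 3.2 Embedding design

Let $U_a,V_a\in\mathbb R^{n\times n}$, $1\le a\le K$, be contractions. For a pair $\mathbf Z=(Z,Z')$ of $n\times n$ matrices, define the coupled Sylvester operator and its regularized norm by
$$\mathcal M(\mathbf Z)=(U_aZ-Z'V_a)_{a=1}^K,\qquad\|\mathbf Z\|_\nu^2=\|\mathbf Z\|^2+\nu^2\|\mathcal M(\mathbf Z)\|^2.$$

Let $d$ be the order of the pencils in Lemma 3. For $Y\in\mathbb R^{d\times d}$ and a matrix $X$ with $d\times d$ blocks $X_{ij}\in\mathbb R^{n\times n}$, put
$$\tau(Y,X)=\sum_{i,j}Y_{ji}X_{ij},\qquad\phi_a(X)=\tau(e_ae_a^\top\otimes\Gamma,X).$$
Then $\|\tau(Y,X)\|\le\|Y\|\|X\|$. Moreover, $\tau$ is unchanged when $Y$ is conjugated by $S$ and $X$ by $S\otimes I_n$.

---

**Algorithm 1** Embedding of a coupled system

**Initialization:** Apply Lemma 3 with $h=\nu^{1/(k+1)}$. Put $q=2L+2$, $\mathbf S_s=S_s\otimes I_n$, $\mathbf U=\bigoplus_aI_{d/K}\otimes U_a$ and $\mathbf V=\bigoplus_aI_{d/K}\otimes V_a$.

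(S1) Let $M_U$ be the $q\times q$ block matrix whose only nonzero blocks are the subdiagonal blocks
$$\tfrac14\mathbf S_L^{-1},\ \dots,\ \tfrac14\mathbf S_1^{-1},\ \tfrac14\mathbf U,\ \tfrac14\mathbf S_1,\ \dots,\ \tfrac14\mathbf S_L.$$
Define $M_V$ in the same way, with $\mathbf V$ in place of $\mathbf U$.

(S2) Put $\hat B=M_V$. For $W=\operatorname{col}\{X,Q_1,\dots,Q_q\}$, with square blocks of order $qdn$, define $\hat A$ by
$$\hat AW=\operatorname{col}\{M_UX-(2/\nu)Q_1,\ Q_2,\ \dots,\ Q_q,\ 0\}.$$

(S3) Name the $q$ diagonal blocks of $X$, in order, $X_L^-,\dots,X_0^-,X_0^+,\dots,X_L^+$. Put $\phi(W)=(\phi_1(X_0^-),\phi_1(X_0^+))$.

---

The matrix $\hat A$ does not depend on the $V_a$, the matrix $\hat B$ does not depend on the $U_a$, and $\phi$ depends on neither.

**Theorem 1.** Fix $K\ge2$ and $\beta>0$, and choose $k$ with $1/(k+1)<\beta$. For $\nu\ge\nu_0(K,\beta)$, Algorithm 1 gives contractions $\hat A,\hat B$ of order $O(n\ln^2\nu)$. The operator $\mathcal L(W)=\hat AW-W\hat B$ satisfies $\sigma(\mathcal L)\ge1/\nu$, and for every $\mathbf Z$,
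$$\nu^{-\beta}\|\mathbf Z\|_\nu\le\min\{\|W\|:\mathcal L(W)=0,\ \phi(W)=\mathbf Z\}\le\nu^\beta\|\mathbf Z\|_\nu.\tag{7}$$

**Proof.** Implied constants depend only on $K$ and $k$. By (2), $M_U$ and $M_V$ have spectral norm at most $1/2$. Hence $\hat A$ is a contraction once $1/4+4/\nu^2\le1$. Its order is $(q+1)qdn=O(n\ln^2\nu)$.

*The kernel.* Put $\mathcal T(X)=M_UX-XM_V$. The blocks of $\mathcal L(W)$ are
$$\mathcal T(X)-(2/\nu)Q_1,\qquad Q_{j+1}-Q_jM_V\quad(1\le j<q),\qquad-Q_qM_V.$$
Since $M_V^q=0$, the kernel consists of the $W$ with $X$ arbitrary and $Q_j=(\nu/2)\mathcal T(X)M_V^{j-1}$. On the kernel,
$$\|X\|^2+\tfrac{\nu^2}4\|\mathcal T(X)\|^2\le\|W\|^2\le\|X\|^2+\tfrac{\nu^2}3\|\mathcal T(X)\|^2.\tag{8}$$

For a general $W$, let $\Delta_j=Q_j-(\nu/2)\mathcal T(X)M_V^{j-1}$. The first $q$ blocks of $\mathcal L(W)$ are $-(2/\nu)\Delta_1$ and $\Delta_{j+1}-\Delta_jM_V$. Hence $\|\Delta\|\le\frac12\|\Delta\|+\frac\nu2\|\mathcal L(W)\|$. Since $d(W,\ker\mathcal L)\le\|\Delta\|$, (1) gives $\sigma(\mathcal L)\ge1/\nu$.

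*The upper bound.* Take $X$ block diagonal, with $X_s^-=I_d\otimes Z$ and $X_s^+=I_d\otimes Z'$ for all $s$. The associated kernel element satisfies $\phi(W)=\mathbf Z$, because $\operatorname{tr}\Gamma=1$. Only the middle subdiagonal block of $\mathcal T(X)$ can be nonzero, and its norm is $O(\|\mathcal M(\mathbf Z)\|)$. By (8), $\|W\|=O(\sqrt{\ln h})\|\mathbf Z\|_\nu$.

*The lower bound.* Let $W\in\ker\mathcal L$. The subdiagonal blocks of $4\mathcal T(X)$ are
$$\mathbf S_s^{-1}X_s^--X_{s-1}^-\mathbf S_s^{-1},\qquad\mathbf UX_0^--X_0^+\mathbf V,\qquad\mathbf S_sX_{s-1}^+-X_s^+\mathbf S_s.$$
Consequently $\|X_s^\pm-\mathbf S_sX_{s-1}^\pm\mathbf S_s^{-1}\|\le8\|\mathcal T(X)\|$. By (2), (8) and the invariance of $\tau$, for bounded $\xi$,
$$\big\|\tau(Y_{s-1}(\xi),X_{s-1}^\pm)-\tau(Y_s(\xi),X_s^\pm)\big\|=O\big(h\|\mathcal T(X)\|+h^{-k}\|X\|\big)=O(h/\nu)\|W\|.$$
Sum over $s$ with $\xi=e_a-e_1$. Since $Y_L=0$,
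$$\|\phi_a(X_0^\pm)-\phi_1(X_0^\pm)\|=O(\nu^{-1}h\ln h)\|W\|.\tag{9}$$
Applying $\phi_a$ to the middle block gives
$$\|U_a\phi_a(X_0^-)-\phi_a(X_0^+)V_a\|=O(\nu^{-1})\|W\|.\tag{10}$$
Together with $\|\phi(W)\|=O(\|W\|)$, these estimates yield $\|\phi(W)\|_\nu=O(h\ln h)\|W\|$. Finally, $h\ln h=o(\nu^\beta)$. □

**Remark 2.** Let $\mathcal P$ be the orthogonal projection onto $\ker\mathcal L$. The squared minimum in (7) equals $\langle\mathbf Z,(\phi\mathcal P\phi^*)^{-1}\mathbf Z\rangle$. Thus $\phi\mathcal P\phi^*$ approximates $(I+\nu^2\mathcal M^*\mathcal M)^{-1}$ within factors $\nu^{\pm2\beta}$ in the semidefinite order. Applying $\mathcal P$ means computing the residual of (3) for $(\hat A^\top,-\hat B^\top)$. Hence preconditioned conjugate gradients solve the regularized coupled system to relative energy error $\varepsilon$ with $O(\nu^{2\beta}\ln(2/\varepsilon))$ calls to any exact solver for (3), whether or not it is a matrix algorithm.

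## 4. CONVERGENCE PERFORMANCE

Fix $\gamma\in(0,1)$ and let $\kappa$ be large in terms of $\gamma$. Put
$$K=3,\qquad\beta=\gamma/4,\qquad\nu=\kappa/10,\qquad T=\lfloor\nu^{1-2\beta}/6\rfloor.$$
For bit strings $u,v$ of equal length, let $\chi_{uv}=(-1)^{\sum_tu_tv_t}$. The symbol $\mathbb E$ denotes the average over all such pairs.

Two lemmas precede the main result. Lemma 4 makes one entry of a residual correlate with $\chi_{uv}$ for strings of length $T$. Lemma 5 connects $p$ such problems in series.

**Lemma 4.** There are contractions $\hat A_u,\hat B_v$ of order $O(T\ln^2\kappa)$, indexed by $u,v\in\{0,1\}^T$, such that every operator $W\mapsto\hat A_uW-W\hat B_v$ has $\sigma\ge1/\nu$. Let $\mathcal P_{uv}$ be the orthogonal projection onto its kernel. There are coordinate vectors $\mathbf e,\mathbf f,\mathbf e',\mathbf f'$ for which
$$\alpha:=\mathbb E\,\chi_{uv}\big\langle\mathbf e'\mathbf f'^\top,\mathcal P_{uv}(\mathbf e\mathbf f^\top)\big\rangle$$
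satisfies $|\alpha|\ge36\kappa^{-2}$.

**Proof.** Take $n=2T$, with coordinate vectors $e_0,\dots,e_{2T-1}$, and write $e_{t,b}=e_{2t-2+b}$. For $b\in\{0,1\}$, with sums over $1\le t\le T$, define the contractions
$$U_{1+b}=\sum_t(-1)^{bu_t}e_te_{t-1}^\top,\qquad V_{1+b}=\sum_te_{t,b}e_{t-1}^\top,$$
$$U_3=\sum_te_te_t^\top,\qquad V_3=\sum_te_{t,v_t}e_t^\top.$$
Apply Theorem 1. Let $\Phi_t$ represent the functional that takes $W$ to the entry $Z_{tt}$ of $\phi(W)=(Z,Z')$. It does not depend on $u$ or $v$.

For every $\mathbf Z$,
$$Z_{tt}-(-1)^{u_tv_t}Z_{t-1,t-1}=(U_3Z-Z'V_3)_{tt}-(U_{1+v_t}Z-Z'V_{1+v_t})_{t,t-1}.$$
Summing with the appropriate signs gives $|Z_{TT}-\chi_{uv}Z_{00}|\le\sqrt{2T}\,\|\mathcal M(\mathbf Z)\|$. By the lower bound in (7),
$$\|\mathcal P_{uv}(\Phi_T-\chi_{uv}\Phi_0)\|\le\sqrt{2T}\,\nu^{\beta-1}.\tag{11}$$

Next put $x_0=1$ and $x_t=(-1)^{u_tv_t}x_{t-1}$. The pair
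$$Z=\sum_{t=0}^Tx_te_te_t^\top,\qquad Z'=\sum_{t=1}^T\sum_{b=0}^1(-1)^{bu_t}x_{t-1}e_te_{t,b}^\top$$
satisfies $\mathcal M(\mathbf Z)=0$, $Z_{00}=1$ and $\|\mathbf Z\|\le2\sqrt T$. By the upper bound in (7),
$$\|\mathcal P_{uv}\Phi_0\|\ge\frac1{2\sqrt T\,\nu^\beta}.\tag{12}$$

The choice of $T$ makes the right side of (11) at most half of the right side of (12). Hence, for all $u,v$,
$$\chi_{uv}\langle\Phi_T,\mathcal P_{uv}\Phi_0\rangle\ge\tfrac12\|\mathcal P_{uv}\Phi_0\|^2\ge\frac1{2\nu}.$$
Average this inequality, and expand $\Phi_0$ and $\Phi_T$ in matrix units. In each expansion the absolute coefficients sum to the constant $c=\sum_{i,j}|\Gamma_{ij}|$. Some pair of units therefore gives $|\alpha|\ge1/(2c^2\nu)\ge36\kappa^{-2}$. □

**Lemma 5.** For every $p\ge1$ there are matrices $A_u,B_v$ of order $O(pT\ln^2\kappa)$, indexed by $u,v\in\{0,1\}^{pT}$, and fixed rank-one matrices $C,\Xi$ of norm at most one, with the following property. Every $(A_u,B_v,C)$ belongs to $\mathcal C_\kappa$, and the optimal residuals satisfy
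$$\big|\mathbb E\,\chi_{uv}\langle\Xi,R^*_{uv}\rangle\big|\ge4\kappa^{-4p}.\tag{13}$$

**Proof.** Split $u$ and $v$ into $p$ strings $u^i,v^i$ of length $T$, and put
$$\tilde A=\bigoplus_{i=1}^p\big(\hat A_{u^i}+2(-1)^iI\big),\qquad\tilde B=\bigoplus_{i=1}^p\big(\hat B_{v^i}+2(-1)^iI\big).$$
The operator $\tilde{\mathcal L}(W)=\tilde AW-W\tilde B$ acts separately on each block $(i,j)$. When $i-j$ is odd, its singular values on that block are at least two. Thus $\sigma(\tilde{\mathcal L})\ge1/\nu$. Its kernel projection $\tilde{\mathcal P}$ is $\mathcal P_{u^iv^j}$ on blocks with $i-j$ even, and zero on the others.

*The instances.* Let $J_p$ be the lower shift of order $p$. Put $E=J_p\otimes\mathbf e\mathbf e'^\top$ and $E'=J_p\otimes\mathbf f\mathbf f'^\top$. For $x\in[-1,1]$, to be chosen below, set
$$H=I+\tfrac x6(E+E^\top),\qquad H'=I+\tfrac16(E'+E'^\top).$$
Their eigenvalues lie in $[2/3,4/3]$. Let $C_0$ have $\mathbf e\mathbf f^\top$ in block $(1,1)$, let $\Xi_0$ have $\mathbf e'\mathbf f'^\top$ in block $(p,p)$, and let their other blocks vanish. Define
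$$A_u^\top=\tfrac15H^{1/2}\tilde AH^{-1/2},\qquad B_v^\top=-\tfrac15H'^{-1/2}\tilde BH'^{1/2},$$
$$C=\tfrac23H^{-1/2}C_0H'^{-1/2},\qquad\Xi=\tfrac23H^{-1/2}\Xi_0H'^{-1/2}.$$
Then $\|A_u\|_2,\|B_v\|_2\le3\sqrt2/5<1$ and $\|C\|,\|\Xi\|\le1$. Also,
$$\mathcal S^*(H^{1/2}WH'^{1/2})=\tfrac15H^{1/2}\tilde{\mathcal L}(W)H'^{1/2}.$$
This change of variables has condition number at most two, so $\sigma(\mathcal S)\ge1/(10\nu)=1/\kappa$.

*The residual.* We have $R^*_{uv}=\frac23H^{1/2}WH'^{1/2}$, where $W\in\ker\tilde{\mathcal L}$ satisfies $\tilde{\mathcal P}(HWH'-C_0)=0$. The matrices $(E+E^\top)W$ and $W(E'+E'^\top)$ are supported on blocks with $i-j$ odd, so $\tilde{\mathcal P}$ annihilates them. Put $\mathcal E(W)=(E+E^\top)W(E'+E'^\top)$, an operator of norm at most four. Then
$$W=\sum_{j\ge0}(-x/36)^j(\tilde{\mathcal P}\mathcal E)^j\tilde{\mathcal P}C_0.$$
Therefore $g(x)=\mathbb E\,\chi_{uv}\langle\Xi_0,W\rangle$ has coefficients $|g_j|\le9^{-j}$.

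To reach block $(p,p)$ from block $(1,1)$ in $p-1$ applications of $\mathcal E$, each application must use the term $EWE'^\top$. This term takes block $W_{ii}$ to $(\mathbf e'^\top W_{ii}\mathbf f')\,\mathbf e\mathbf f^\top$ in block $(i+1,i+1)$. Since the pairs $(u^i,v^i)$ are independent,
$$|g_{p-1}|=36^{1-p}|\alpha|^p\ge36\kappa^{-2p}.$$
Lemma 1 provides $x$ with $|g(x)|\ge324\kappa^{-4p}$. The left side of (13) equals $\frac49|g(x)|$. □

We can now bound the convergence of every matrix algorithm.

**Theorem 2.** For every $\gamma\in(0,1)$ there is $\kappa_0$ such that the following holds whenever $\kappa\ge\kappa_0$ and $0<\varepsilon\le\kappa^{-4}$. Put
$$t_*=\kappa^{1-\gamma}\ln(1/\varepsilon).$$

(i) There is an instance in $\mathcal C_\kappa$, with $C$ of rank one and $m,r\le\varepsilon^{-\kappa}$, on which every matrix of error at most $\varepsilon$ has rank and nuclear norm greater than $e^{t_*}$. On this instance, every matrix algorithm has error greater than $\varepsilon$ at all times $t\le t_*$.

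(ii) There is a finite family in $\mathcal C_\kappa$, with a common rank-one $C$ and $m,r\le\kappa\ln(1/\varepsilon)$, such that every separable algorithm, at every time $t\le t_*$, has error greater than $\varepsilon$ on some member.

**Proof.** Apply Lemma 5 with $p=\lfloor\ln(1/\varepsilon)/(4\ln\kappa)\rfloor\ge1$. The right side of (13) is at least $4\varepsilon$. Since $T$ has order $\kappa^{1-\gamma/2}$, for large $\kappa$ we have
$$10t_*\le pT\le\kappa\ln(1/\varepsilon),$$
and the orders of $A_u,B_v$ are at most $\kappa\ln(1/\varepsilon)$.

(i) Put $N=2^{pT}$ and
$$\mathbf A=\bigoplus_uA_u,\qquad\mathbf B=\bigoplus_vB_v,\qquad\mathbf C=N^{-1}\mathbf 1_N\mathbf 1_N^\top\otimes C.$$
The orders are at most $\varepsilon^{-\kappa}$, and $\mathbf C$ has rank one and norm at most one. The Sylvester operator acts separately on each block $(u,v)$. Hence the instance belongs to $\mathcal C_\kappa$, and its optimal residual $\mathbf R^*$ has blocks $N^{-1}R^*_{uv}$.

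The matrix $[\chi_{uv}]$ is a Hadamard matrix, so $\boldsymbol\Xi=N^{-1}[\chi_{uv}]\otimes\Xi$ satisfies
$$\|\boldsymbol\Xi\|\le1,\qquad\|\boldsymbol\Xi\|_2\le N^{-1/2},\qquad|\langle\boldsymbol\Xi,\mathbf R^*\rangle|\ge4\varepsilon.$$
Let $X$ have error at most $\varepsilon$, and let $\mathbf R=\mathbf C-\mathbf AX-X\mathbf B$. Then $\|\mathbf R-\mathbf R^*\|\le2\varepsilon$. Thus $|\langle\boldsymbol\Xi,\mathbf R\rangle|\ge2\varepsilon$, and
$$\|\mathbf R\|_*\ge2\varepsilon\sqrt N\ge2e^{-t_*}2^{5t_*}\ge2e^{2t_*}.$$
On the other hand, $\|\mathbf R\|_*\le1+2\|X\|_*$. Since $\|\mathbf R\|\le2$, also $\|\mathbf R\|_*\le2\sqrt{1+2\operatorname{rank}X}$. Both $\|X\|_*$ and $\operatorname{rank}X$ therefore exceed $e^{t_*}$. The claim about algorithms follows from (6).

(ii) Run a separable algorithm on every $(A_u,B_v,C)$, and assemble its states into the block matrices $N^{-1}[Z_i^{uv}]$. These are the states of a matrix algorithm on the instance of (i). Its multipliers are $\bigoplus_uF(A_u)$ and $\bigoplus_vG(B_v)$, and its indices and weights are unchanged. Its squared error is the average of the squared errors over $(u,v)$. By (i), this average exceeds $\varepsilon^2$. □

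**Corollary 1.** Let $\kappa\ge\kappa_0(\gamma)$. If a matrix algorithm has error at most $Me^{-\rho t}$ throughout $\mathcal C_\kappa$, with $M$ and $\rho$ independent of the instance, then
$$\rho\le\kappa^{-1+\gamma}.\tag{14}$$
For separable algorithms this remains true when $M$ may grow polynomially with $m$ and $r$. Conversely, a separable iteration attains $\rho=1/\kappa$ up to a constant factor, and a separable flow attains $\rho=1/(8\kappa)$.

**Proof.** Theorem 2 gives $Me^{-\rho\lfloor t_*\rfloor}>\varepsilon$. In both cases $\ln M=o(\ln(1/\varepsilon))$, so letting $\varepsilon\to0$ proves (14).

The converse is classical. Chebyshev iteration on the normal equations, for the interval $[\kappa^{-2},4]$, has error at most $2\kappa e^{-j/\kappa}$ after $j$ rounds (Saad, 2003). Each round takes a bounded number of steps (4). For the flow, take
$$\dot X=\tfrac14(A^\top Y+YB^\top),\qquad\dot Y=\tfrac14(C-AX-XB-Y/\kappa).$$
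The minimum-norm solution $X^\dagger$ has norm at most $\kappa$, and $X-X^\dagger$ stays in the range of $\mathcal S^*$. In the time variable $t/4$, its component $\eta$ for a singular value $s\ge1/\kappa$ obeys $\eta''+\eta'/\kappa+s^2\eta=0$ with $\eta'(0)=0$. Hence $\|X(t)-X^\dagger\|\le2\kappa e^{-t/(8\kappa)}$. □

**Remark 3.** Polynomial order also suffices for iterations with adaptive step sizes, such as conjugate gradients. Suppose that the indices in (4) are fixed and the multipliers are square matrices $F(A,\pi)$ and $G(B,\pi)$, where $\pi$ lists the inner products of earlier iterates. Suppose also that they respect direct sums in their first argument, as rational expressions in a matrix and its transpose do.

Run the iteration for $t\le t_*$ steps on the instance of Theorem 2(i), and freeze $\pi$. Replace the weight $N^{-1}$ of block $(u,v)$ of $\mathbf C$ by $\sqrt{\mu_u\mu'_v}$, with probability vectors $\mu,\mu'$. The $O(t^2)$ inner products and the squared error are bilinear in $(\mu,\mu')$. Carathéodory's theorem, applied to $\mu$ and then to $\mu'$, gives vectors with $O(t^2)$ nonzero entries that preserve all these values. Deleting the other blocks leaves an instance of order $O(t^2\kappa\ln(1/\varepsilon))$ with the same $\pi$ and the same error.

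## 5. EXAMPLES

*A distributed flow.* In the algorithm of Cheng et al. (2020), agent $i$ holds zero-padded row or column blocks $\bar A_i,\bar B_i,\bar C_i$. The first two are contractions, and $\bar C_i$ is $C$ multiplied by a coordinate projection. The updates use $\bar A_i,\bar A_i^\top$ on the left, $\bar B_i,\bar B_i^\top$ on the right, and differences between neighbors.

Let $D$ be the largest weighted degree of the graph. After the updates are expanded, each has total weight at most $w=(2+2D)(3+2D)$. Started from zero and slowed by the factor $w$, the algorithm is a separable flow. By Corollary 1, its worst-case rate on $\mathcal C_\kappa$ is at most $w\kappa^{-1+\gamma}$, for each of the eight partitions. The same bound holds after any redesign that remains of the form (5) with gain $w$, even if every agent learns all of $A$ and $B$.

*Nonsingular equations.* A classical argument shows that singularity is the source of the lower bound. Let $\mathcal S$ be invertible and $(A,B,C)\in\mathcal C_\kappa$. Testing $\mathcal S$ on rank-one matrices gives
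$$\sigma_{\min}(zI-A)+\sigma_{\min}(zI+B)\ge1/\kappa$$
for all complex $z$ (Varah, 1979). Take the union of the closed grid squares of side $1/(8\kappa)$ that meet the set where the first term is at most $1/(4\kappa)$. This union contains the spectrum of $A$ and avoids that of $-B$. Its boundary has length $O(\kappa)$, and both resolvents have norm at most $4\kappa$ there.

The formula of Rosenblum (1956),
$$X^*=\frac1{2\pi\mathrm i}\oint(zI-A)^{-1}C(zI+B)^{-1}\,dz,$$
then expresses $X^*$, after taking real parts, as $O(\kappa^3)$ times an average of matrices $FCG$ with contractions $F,G$. A flow can amplify $C$ by $\dot Z_2=(C+Z_2)/2$ and then accumulate this average. It reaches $X^*$ exactly in time $O(\ln\kappa)$, whereas the singular instances of Theorem 2 require time $\kappa^{1-\gamma}\ln(1/\varepsilon)$.

## 6. CONCLUSION

One least squares Sylvester problem can simulate any fixed number of coupled Sylvester equations with almost no loss in conditioning. As a result, the optimal worst-case exponential rate of matrix iterations and unit-gain matrix flows is $\kappa^{-1+o(1)}$. The result is asymptotic, and the threshold $\kappa_0(\gamma)$ has not been estimated. Whether the factor $\kappa^{o(1)}$ can be removed remains open.
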